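\documentclass{amsart}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\II}{\mathbb{I}}
\newcommand{\BB}{\mathcal{B}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Extending quasi-copula margins with finite mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consistent $(n-1)$-variate quasi-copulas are always the margins of an $n$-variate quasi-copula. We ask whether this extension can be chosen to induce a signed measure whenever the given margins do, and we prove that it can if and only if $n\leqslant3$. For $n=3$ the total variation of the extension need not exceed the sum of those of the margins. In particular, any three bivariate copulas, compatible or not, are the margins of a quasi-copula of total variation at most $3$, and this constant is best possible even among all signed measures. For $n\geqslant4$ we construct consistent measure-inducing quasi-copulas, of arbitrarily small negative mass, that have no measure-inducing quasi-copula extension. We also show that the trivariate result fails, even for true copulas, when the three variables are replaced by three bivariate vectors.
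\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A model of dependence is often assembled from copulas of overlapping groups of variables. These copulas must be consistent, which means that they agree on the overlaps, but consistency does not guarantee that a joint copula exists. The obstruction goes back to Vorob'ev \cite{Vo}, and it appears already for the three bivariate margins of a trivariate copula (cf.\ \cite{DuKlQu}). There are two known ways to remove it, and each keeps one part of the structure of a distribution.

The first way keeps the mass and allows it to be negative. Consistent probability measures are always the margins of a signed measure; see Gladkov, Kolesnikov and Zimin \cite[Theorem~3.5]{GlKoZi}, and Abramsky and Brandenburger \cite{AbBr} for finite spaces. For three bivariate copulas one may take the distribution function
\[
 xC_1(y,z)+yC_2(x,z)+zC_3(x,y)-2xyz.
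\]
Its values cannot in general be read as probabilities. When all three copulas equal the lower Fr\'echet--Hoeffding bound $W$, it takes the value $-1/4$ at the center of the cube.

The second way keeps the monotonicity and the Lipschitz property of the distribution function. This leads to the quasi-copulas of Alsina, Nelsen and Schweizer \cite{AlNeSc}, surveyed in \cite{ArMeDe}. Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc and Omladi\v{c} \cite[Proposition~1]{KKMO} show, as the first step of their multivariate patchwork, that consistent $(n-1)$-variate quasi-copulas always extend to an $n$-variate one. They also show that the patch formula known from the bivariate case \cite{KKOS} fails in dimension three, and they replace it by pointwise minima and maxima. These operations may destroy the mass. For three copies of $W$ the smallest extension is the trivariate lower Fr\'echet--Hoeffding bound, which induces no signed measure \cite{NeQuRoUb}.

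So it is natural to ask whether both parts of the structure can be kept. Quasi-copulas that induce signed measures have been studied in \cite{NeQuRoUb,FeRoUb,DoKuSt,St}, and their description is Problem~4 of \cite{ArMeDe}. That work starts from a quasi-copula given on the whole cube. We know of no earlier result on finding one with prescribed overlapping margins.

Our main result, Theorem~\ref{th:main}, says that consistent measure-inducing $(n-1)$-variate quasi-copulas always have a measure-inducing extension precisely when $n\leqslant3$. In dimension three we obtain a sharp bound: any three bivariate copulas are the margins of a quasi-copula with negative mass at most $1$. Some triples need this much negative mass in every signed measure that has them as margins. Hence, in the worst case, the quasi-copula axioms cost nothing. In dimension four and higher, margins with arbitrarily small negative mass can force every extension to have infinite total variation. Thus no patchwork construction, whatever its form, preserves finiteness of mass in these dimensions. The same phenomenon occurs for three true copulas on overlapping groups of six variables.

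The obstructions are presented in Section~\ref{sec:obs}. In Section~\ref{sec:ext} we build the trivariate extension, one layer at a time, and state the main theorem.

\section{Some obstructions}\label{sec:obs}

We write $\II=[0,1]$ and $[n]=\{1,\dots,n\}$, and we use the word increasing in the weak sense. An \emph{$n$-quasi-copula} is a function $Q\colon\II^n\to\II$ that vanishes when some argument is $0$, equals $x_k$ when all other arguments are $1$, and is increasing and $1$-Lipschitz in each argument.

Let $\BB_n$ be the space of functions $F(\mathbf x)=\mu([\mathbf 0,\mathbf x])$, where $\mu$ is a finite signed Borel measure on $\II^n$. The function determines the measure, and $\BB_n$ is a Banach space under the norm $\|F\|=|\mu|(\II^n)$; see \cite{AiDi} for its relation to Hardy--Krause variation. A quasi-copula $Q$ is \emph{measure-inducing} if $Q\in\BB_n$. Its negative mass is then $(\|Q\|-1)/2$, so copulas are exactly the quasi-copulas of norm $1$. We will use the following standard facts.
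\begin{enumerate}[(V1)]
\item If $F,G\in\BB_n$, then $FG\in\BB_n$ and $\|FG\|\leqslant\|F\|\|G\|$. Indeed, $FG$ corresponds to the image of the product measure under the coordinatewise maximum.
\item The norm does not increase when we fix a variable, identify two variables, add a dummy variable, or replace a variable by the minimum of two new ones. Each of these operations takes an image of the measure or of a restriction of it.
\item A Lipschitz function $f$ on $\II$ belongs to $\BB_1$, and $\|f\|=|f(0)|+\int_0^1|f'|$.
\end{enumerate}

Following \cite{KKMO}, we denote by $C_k$ a function of all the variables $x_1,\dots,x_n$ except $x_k$. We also write $C_k(\mathbf x)$, with the $k$-th coordinate ignored.

\medskip
\textbf{Conditions MB} (\emph{Measure-inducing boundary}).
\emph{\begin{enumerate}[(i)]
\item Each $C_k$, $k\in[n]$, is a measure-inducing $(n-1)$-quasi-copula.
\item For $j\ne k$ we have $C_j(\mathbf x)=C_k(\mathbf x)$ whenever $x_j=x_k=1$.
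\end{enumerate}}
\medskip

For $n=3$ the second condition holds automatically. An \emph{extension} of the family is an $n$-quasi-copula $Q$ that equals $C_k$ on the face $x_k=1$ for every $k$. Extensions exist by \cite[Proposition~1]{KKMO}, and each of them satisfies
\begin{equation}\label{eq:bounds}
 \max\{0,\,C_k(\mathbf x)+x_k-1\}\leqslant Q(\mathbf x)\leqslant C_k(\mathbf x),\qquad k\in[n].
\end{equation}

We first see how much mass may be needed in dimension three. The test function below is the classical orientation cocycle of the circle (cf.\ \cite{Gh}). Braces around a single number denote its fractional part.

\begin{proposition}\label{pr:three}
Let $\alpha$ be irrational and let $U$ be uniform on $\II$. Let $C_3(x,y)$ and $C_1(y,z)$ be the copula of $(U,\{U+\alpha\})$, and let $C_2(x,z)$ be the copula of $(\{U+\alpha\},U)$. Then every $F\in\BB_3$ with these three margins has $\|F\|\geqslant3$.
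\end{proposition}

\begin{proof}
Put $\omega(u)=1-2\{u\}$ for $u\notin\mathbb Z$ and $\omega(u)=0$ for $u\in\mathbb Z$. If $u+v+w=0$, then $\omega(u)+\omega(v)+\omega(w)$ equals $\pm1$ when none of the three numbers is an integer, and $0$ otherwise. Hence for every integer $r$ the measure $\mu$ of $F$ satisfies
\[
 \|F\|\geqslant\int\bigl(\omega(r(y-x))+\omega(r(z-y))+\omega(r(x-z))\bigr)\,d\mu=3\,\omega(r\alpha).
\]
Since $\{r\alpha\}$ takes arbitrarily small positive values, the claim follows.
\end{proof}

From dimension four on, no finite amount of mass suffices. The idea is to make four of the bounds in \eqref{eq:bounds} active along a two-dimensional sheet. Each bound will be a sum of terms that oscillate in at most one direction. Together they will force a checkerboard that oscillates in both.

\begin{proposition}\label{pr:four}
For every $n\geqslant4$ and every $\tau>0$ there is a family satisfying Conditions \textbf{MB}, with $\|C_k\|<1+\tau$ for all $k\in[n]$, that has no measure-inducing extension.
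\end{proposition}

\begin{proof}
Put
\[
 s=\min\{x_1,x_2\},\quad S=\max\{x_1,x_2\},\quad t=\min\{x_3,x_4\},\quad T=\max\{x_3,x_4\},
\]
and denote $s,x_5,\dots,x_n$ also by $u_1,\dots,u_{n-3}$. The order of $x_1,x_2$ and the order of $x_3,x_4$ divide the cube into four regions, and on each of them $S,T,t,u_1,\dots,u_{n-3}$ are the coordinates up to a permutation. So a Lipschitz function on $\II^n$ is increasing and $1$-Lipschitz in each argument as soon as its derivatives in these variables lie in $[0,1]$ almost everywhere.

(1) \emph{The background.} Let $a=2^{-1/(n-1)}$, $a'=(1+a)/2$, $\theta(u)=\min\{1,u^2/a^2\}$, and
\[
 Q_0=t\prod_l u_l-(1-T)\,\theta(t)\prod_l\theta(u_l).
\]
Since $T=x_3+x_4-t$, we have $Q_0\in\BB_n$ by (V1)--(V3). From $(1-T)t\leqslant1/4$ we get
\[
 \theta(u)\leqslant\frac ua,\quad \theta'(u)\leqslant\frac2a,\quad (1-T)\theta(t)\leqslant\frac{t}{4a^2},\quad (1-T)\theta'(t)\leqslant\frac1{2a^2}.
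\]
As $2a^{n-1}=1$, the derivative of the subtracted term in $t$, or in any $u_l$, lies between $0$ and the corresponding derivative of $t\prod_l u_l$. The derivatives of $Q_0$ in $S$ and $T$ clearly lie in $[0,1]$, and the boundary conditions hold. Thus $Q_0$ is a quasi-copula. On the set
\[
 D=\{\mathbf x;\ s,t\in[a,a'],\ x_5,\dots,x_n\geqslant a\}
\]
it equals $t\prod_l u_l+T-1$. There its derivative in $S$ is $0$, its derivative in $T$ is $1$, and its other derivatives lie in $[1/2,a']$.

(2) \emph{The checkerboard.} Choose nonoverlapping intervals $J_r\subseteq[a,a']$, $r\geqslant1$, of lengths $\ell_r=2^{-r}(a'-a)$. Divide $J_r$ into $2^r+2$ parts of equal length $h_r$, and call the $2^r+1$ interior division points its \emph{nodes}. Let $\chi_r$ and $f_r$ be continuous, linear on each part, and zero outside the interior of $J_r$. At the nodes let $\chi_r$ equal $1$ and let $f_r$ take the values $1,0,1,\dots,0,1$. Then $0\leqslant f_r\leqslant\chi_r\leqslant1$, $\|\chi_r\|=2$, and $h_r\|f_r\|=\ell_r$. Define
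\begin{align*}
 U_1(s,t)&=\sum_r h_rf_r(s)\chi_r(t), & U_2(s,t)&=\sum_r h_r\chi_r(s)f_r(t),\\
 Z(s,t)&=\sum_r h_rf_r(s)f_r(t), & L(s,t)&=(U_1+U_2)(s,t)-\sum_r h_r\chi_r(s)\chi_r(t).
\end{align*}
These four functions are Lipschitz and vanish outside $(a,a')^2$. The series for $U_1$, $U_2$ and $L$ converge absolutely in $\BB_2$. Moreover,
\begin{equation}\label{eq:squeeze}
 \max\{0,L\}\leqslant Z\leqslant\min\{U_1,U_2\},
\end{equation}
since $Z-L=\sum_r h_r(\chi_r-f_r)(s)\,(\chi_r-f_r)(t)$. Both inequalities in \eqref{eq:squeeze} are equalities when $s$ and $t$ are nodes of the same interval.

The pairs of nodes of $J_r$ are the vertices of $4^r$ small squares, each of $Z$-volume $\pm h_r$, and $4^rh_r\geqslant(a'-a)/2$. The sum over $r$ diverges. Consequently, no member of $\BB_2$ agrees with $Z$ at all these pairs.

(3) \emph{The margins.} Let $\rho=\prod_{k=5}^n\max\{x_k-a,0\}(1-x_k)$, so that $\rho=1$ if $n=4$, and put
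\[
 p_k=\frac{x_k-s}{1-\min\{s,a'\}}\quad(k=1,2),\qquad p_k=\frac{x_k-t}{1-\min\{t,a'\}}\quad(k=3,4).
\]
With $U_1,U_2,L,Z$ evaluated at $(s,t)$, define
\[
 \Psi=p_1U_1+p_2U_2+(1-p_1-p_2)\bigl(p_3L+(1-p_3-p_4)Z\bigr),\qquad Q_1=Q_0+\varepsilon\rho\Psi.
\]
The function $\rho\Psi$ is Lipschitz and vanishes outside $D$. On $D$ we have $p_k\in[0,1]$ and $p_1p_2=p_3p_4=0$. So \eqref{eq:squeeze} shows that $\Psi$ is increasing in $S$ and decreasing in $T$. By the last sentence of (1), all derivatives of $Q_1$ lie in $[0,1]$ for a sufficiently small $\varepsilon>0$, which we now fix. The set $D$ contains no point with a zero coordinate and no point with $n-1$ coordinates equal to $1$. Hence $Q_1$ is a quasi-copula.

Let $C_k$ be its restriction to the face $x_k=1$. The term
\[
 \varepsilon\rho\,(1-p_1-p_2)(1-p_3-p_4)Z
\]
vanishes on all these faces, and the rest of $Q_1$ belongs to $\BB_n$ by (V1)--(V3). So the functions $C_k$ satisfy Conditions \textbf{MB}.

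(4) \emph{The forced values.} Let $Q$ be any extension. For $s,t\in[a,a']$ consider the point $\mathbf x=(s,s,t,t,a',\dots,a')$, at which $\rho$ has a constant value $\rho_0>0$. Raising $x_1$ alone or $x_2$ alone to $1$ does not change $Q_0$, and turns $\Psi$ into $U_1$, respectively $U_2$. Raising $x_3$ alone or $x_4$ alone to $1$ increases $Q_0$ by exactly $1-t$, and turns $\Psi$ into $L$, respectively $0$. Therefore \eqref{eq:bounds} gives
\[
 \max\{0,L(s,t)\}\leqslant\frac{(Q-Q_0)(s,s,t,t,a',\dots,a')}{\varepsilon\rho_0}\leqslant\min\{U_1(s,t),U_2(s,t)\}.
\]
The middle function thus agrees with $Z$ at every pair of nodes of the same interval. By (2) it does not belong to $\BB_2$, and by (V2) we conclude that $Q\notin\BB_n$.

(5) \emph{Small negative mass.} For $0<\lambda<1$ let $\phi(u)=\max\{u-1+\lambda,0\}/\lambda$, and replace $Q_1$ by the ordinal sum
\[
 \min\{x_1,\dots,x_n,1-\lambda\}+\lambda Q_1(\phi(x_1),\dots,\phi(x_n)).
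\]
This is a quasi-copula whose margins have norms at most $1-\lambda+\lambda\|C_k\|$, which is less than $1+\tau$ for small $\lambda$. On $[1-\lambda,1]^n$ it is a copy of $Q_1$ with arguments and values rescaled by the same affine map. So the inequalities used in (4) force a rescaled copy of the same checkerboard on every extension of its margins.
\end{proof}

The margins in Proposition~\ref{pr:four} are allowed some negative mass. The next example shows that true copulas can force infinite mass as well.

\begin{example}\label{ex:six}
There are $4$-copulas $C_1(\mathbf y,\mathbf z)$, $C_2(\mathbf x,\mathbf z)$, $C_3(\mathbf x,\mathbf y)$, where $\mathbf x,\mathbf y,\mathbf z\in\II^2$, that agree on their common bivariate margins and are not the margins of any measure-inducing $6$-quasi-copula.
\end{example}

For $r\geqslant1$ divide each of the intervals
\[
 J_r=[2^{-r-2},2^{-r-1})\quad\text{and}\quad J_r'=[1-2^{-r-1},1-2^{-r-2})
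\]
into $2^r+1$ parts of equal length $h_r$. List all the parts of $J_r\cup J'_r$ from left to right. Let $\sigma$ translate each part onto the next one and the last part onto the first. Outside these intervals let $\sigma$ be the identity. Then $\sigma$ preserves Lebesgue measure on $\II$.

Write $e(u)=(u,1-u)$ and let $U$ be uniform on $\II$. We take $C_2=C_3$ to be the copula of $(e(\{U+\frac12\}),e(U))$, and $C_1$ to be the copula of $(e(U),e(\sigma(U)))$. All the common bivariate margins equal $W$.

Fix $r$, put $h=h_r$, and let $s$ and $t$ be interior division points of $J_r$ and $J_r'$. For $u,v\in\{0,h\}$ consider
\[
 \mathbf x=(s+\tfrac12,\tfrac32-t),\qquad \mathbf y=(t,1-s+u),\qquad \mathbf z=(t+v,1-s).
\]
Up to null sets we have
\begin{align*}
 e(\{U+\tfrac12\})\leqslant\mathbf x&\iff U\notin[s,t], & e(U)\leqslant\mathbf y&\iff U\in[s-u,t],\\
 e(U)\leqslant\mathbf z&\iff U\in[s,t+v], & e(\sigma(U))\leqslant\mathbf z&\iff U\in[s-h,t+v-h].
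\end{align*}
Hence $C_3(\mathbf x,\mathbf y)=u$, $C_2(\mathbf x,\mathbf z)=v$, and $C_1(\mathbf y,\mathbf z)=t-s+u+v-h$. Since $(1-x_1)+(1-x_2)=t-s$, every quasi-copula $Q$ with these margins satisfies
\[
 \max\{0,u+v-h\}\leqslant Q(\mathbf x,\mathbf y,\mathbf z)\leqslant\min\{u,v\}.
\]
So this value is $h$ if $u=v=h$, and $0$ in the other three cases. A signed measure induced by $Q$ would therefore give mass $h$ to the box
\[
 [\mathbf 0,\mathbf x]\times[0,t]\times(1-s,1-s+h]\times(t,t+h]\times[0,1-s].
\]
These boxes are pairwise disjoint as $r,s,t$ vary. For each $r$ their total mass is $4^rh_r\geqslant1/8$, which is impossible for a finite signed measure. Note that quasi-copulas with these margins do exist, for instance $\min\{C_1,C_2,C_3\}$.

\section{Extending three bivariate margins}\label{sec:ext}

We now construct the extension for $n=3$, working first on a grid. We start from the top face $C_3$ and descend to the zero face, removing one layer at a time. The other two margins prescribe each layer along two sides of the square. The aim is to choose the layer so that most of its mass cancels mass of the current section, while the rest is paid for by its boundary values.

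Fix $N\geqslant1$ and let $G=\{0,1,\dots,N\}^2$. Let $\Gamma\subseteq G$ be the path
\[
 (0,N),(1,N),\dots,(N,N),(N,N-1),\dots,(N,0).
\]
A function on $G$ or on $\Gamma$ is called \emph{admissible} if it vanishes at the points with a zero coordinate and its increment from any point to its right or upper neighbor in the domain lies in $[0,1]$. For a function $P$ on $G$ we put
\[
 \Delta P(i,j)=P(i,j)-P(i-1,j)-P(i,j-1)+P(i-1,j-1)
\]
and $\|P\|=\sum_{i,j\in[N]}|\Delta P(i,j)|$. For a function $\beta$ on $\Gamma$ we denote by $\var\beta$ the sum of the absolute values of its increments along the path.

\vskip5mm
\begin{center}
\textsc{Step I}
\end{center}
\vskip5mm

We begin with a thin layer that takes only two values. Its level lines will run straight for as long as they can and, with few exceptions, will turn only where the turn cancels existing mass. The picture is that of the lattice paths of an alternating sign matrix \cite{Pr}, and the exceptions are counted by the credit method of amortized analysis \cite{Ta}.

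\begin{lemma}\label{le:thin}
Let $P$ be admissible on $G$, and let $\beta\colon\Gamma\to\{0,1\}$ be such that $P-\varepsilon_0\beta$ is admissible on $\Gamma$ for some $\varepsilon_0>0$. Then $\beta$ extends to a function $\delta\colon G\to\{0,1\}$ such that, for all sufficiently small $\varepsilon>0$, the function $P-\varepsilon\delta$ is admissible on $G$ and
\begin{equation}\label{eq:thin}
 \|P-\varepsilon\delta\|+\varepsilon\|\delta\|\leqslant\|P\|+\varepsilon\var\beta.
\end{equation}
\end{lemma}

\begin{proof}
(1) \emph{Reformulation.} Write $w_i(j)=P(i,j)-P(i-1,j)$ and $v_i(j)=P(i,j)-P(i,j-1)$, so that
\begin{equation}\label{eq:m}
 m_i(j):=\Delta P(i,j)=w_i(j)-w_i(j-1)=v_i(j)-v_{i-1}(j).
\end{equation}
A \emph{column} is a function $\eta\colon\{0,\dots,N\}\to\{0,1\}$ with $\eta(0)=0$, and its arguments are called rows. It has a \emph{jump} of sign $e=\pm1$ at $j$ if $\eta(j)-\eta(j-1)=e$. The jump is \emph{$i$-legal} if either $e=1$ and $v_i(j)>0$, or $e=-1$ and $v_i(j)<1$.

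Put $b_i=\beta(i,N)$. Starting from $\delta_N=\beta(N,\cdot)$, we will construct columns $\delta_i=\delta(i,\cdot)$ for $i=N-1,\dots,0$ such that
\begin{enumerate}[(A)]
\item $\delta_i(N)=b_i$ and all jumps of $\delta_i$ are $i$-legal;
\item if $\delta_{i-1}(j)\ne\delta_i(j)$, then $\delta_{i-1}(j)\ne w_i(j)$.
\end{enumerate}
For small $\varepsilon$, Condition (A) keeps the vertical increments of $P-\varepsilon\delta$ in $[0,1]$, and Condition (B) does the same for the horizontal ones. Since $v_0=0$, Condition (A) also forces $\delta_0=0$. So the two conditions imply admissibility. The assumption on $\beta$ gives (A) for $i=N$, gives $b_0=0$, and gives
\begin{equation}\label{eq:top}
 b_{i-1}\ne b_i\ \Longrightarrow\ b_{i-1}\ne w_i(N).
\end{equation}

Next, let $\varphi(m,d)=0$ if $md>0$, and $\varphi(m,d)=|d|$ otherwise. For small $\varepsilon$ we have $|m-\varepsilon d|+\varepsilon|d|=|m|+2\varepsilon\varphi(m,d)$. Thus \eqref{eq:thin} amounts to
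\begin{equation}\label{eq:cost}
 \sum_{i=1}^NK_i\leqslant\tfrac12\var\beta,\qquad\text{where}\quad K_i=\sum_{j=1}^N\varphi\bigl(m_i(j),\Delta\delta(i,j)\bigr).
\end{equation}
We will obtain $\delta_{i-1}$ from $\delta_i$ by moves that delete and create jumps. Deleting a jump of sign $e$ at $j$ contributes $e$ to $\Delta\delta(i,j)$, and creating one contributes $-e$. We call the deletion \emph{free} if $e\,m_i(j)>0$, and the creation \emph{free} if $e\,m_i(j)<0$. Any other deletion or creation \emph{costs} $1$. Since $\varphi(m,\cdot)$ is subadditive, $K_i$ is at most the total cost of the moves.

(2) \emph{The guide.} To prevent jumps from being pushed off the grid, we prepare a path that the highest jump can follow for free. We define indices $\gamma_0,\gamma_1,\dots,\gamma_N$, in this order, so that
\begin{equation}\label{eq:guide}
 \gamma_i=N+1\ \text{ if } b_i=0,\qquad \gamma_i\in[N]\ \text{ and }\ v_i(\gamma_i)>0\ \text{ if } b_i=1.
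\end{equation}
Let $b_i=1$. If $b_{i-1}=1$ and $v_i(\gamma_{i-1})>0$, we put $\gamma_i=\gamma_{i-1}$.

Otherwise we have $w_i(\gamma_{i-1}-1)>0$. For $b_{i-1}=0$ this is \eqref{eq:top}. For $b_{i-1}=1$ it follows from \eqref{eq:m}, because in that case
\begin{equation}\label{eq:neg}
 m_i(\gamma_{i-1})=-v_{i-1}(\gamma_{i-1})<0.
\end{equation}
We then let $\gamma_i$ be the least index such that $w_i$ is positive on all the rows $\gamma_i,\dots,\gamma_{i-1}-1$. As $w_i(0)=0$, we get $\gamma_i\geqslant1$ and
\begin{equation}\label{eq:pos}
 w_i(\gamma_i-1)=0,\qquad v_i(\gamma_i)\geqslant m_i(\gamma_i)>0.
\end{equation}

A column $\eta$ is \emph{$i$-guided} if $\eta(N)=1$ and its highest jump is at $\gamma_i$. Its \emph{credit} $\pi_i(\eta)$ is half the number of its jumps, reduced by $1$ if it is $i$-guided. We will arrange that
\begin{equation}\label{eq:credit}
 K_i+\pi_{i-1}(\delta_{i-1})\leqslant\pi_i(\delta_i)+\tfrac12|b_i-b_{i-1}|,\qquad i\in[N].
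\end{equation}
Since $\pi_0(\delta_0)=0$, and $\pi_N(\delta_N)$ is at most half the number of jumps of $\beta(N,\cdot)$, these inequalities add up to \eqref{eq:cost}.

(3) \emph{Pushing a jump.} Fix $i$ and assume that $\delta_i$ satisfies (A). From now on legal means $(i-1)$-legal. We say that row $j$ \emph{accepts} the value $c\in\{0,1\}$ if $w_i(j)\ne c$. We will overwrite a row only with a value it accepts, and this ensures (B). Two observations follow from \eqref{eq:m}.
\begin{enumerate}[(F1)]
\item If a jump of $\delta_i$ of sign $e$ at $j$ is illegal, then $e\,m_i(j)>0$. So its deletion is free, and each of the rows $j-1$, $j$ accepts the value carried by the other.
\item Suppose that a row carries $c$ and accepts it, while an adjacent row carries $1-c$ and does not accept $c$. Then the jump between them, say of sign $e$ at $j$, has $e\,m_i(j)<0$. So it is legal and its creation is free.
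\end{enumerate}
To \emph{push} an illegal jump of $\delta_i$ up or down, we overwrite successive rows on that side of the jump with the value $c$ carried on its other side. By (F1) the first of these rows accepts $c$. We stop in one of two ways.
\begin{itemize}
\item The next row already carries $c$. Then two jumps have been deleted, at a total cost of at most $1$ by (F1).
\item The next row carries $1-c$ and does not accept $c$. Then the jump has been replaced by a legal one, at no cost by (F1) and (F2).
\end{itemize}
In both cases the cost is at most half the decrease in the number of jumps.

(4) \emph{The top of the column.} We first modify $\delta_i$ so that row $N$ carries $b_{i-1}$ and, if this value is $1$, the highest jump is legal. Every jump that we create will be legal. We check that the cost incurred, plus the credit $\pi_{i-1}$ of the resulting column, does not exceed the right-hand side of \eqref{eq:credit}. If $b_i=b_{i-1}=0$, there is nothing to do. Four cases remain.

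\emph{Case 1: $\delta_i$ is $i$-guided.} Overwrite the rows $\gamma_i,\dots,\gamma_{i-1}-1$, if there are any, with $0$. They accept this value, and the move is free by \eqref{eq:neg} and \eqref{eq:pos}. If $b_{i-1}=1$, the new column is $(i-1)$-guided, its highest jump is legal by \eqref{eq:guide}, and the credit is unchanged. If $b_{i-1}=0$, one jump disappears and the column ceases to be guided. The credit then rises by $1/2$, as \eqref{eq:credit} allows.

\emph{Case 2: $\delta_i$ is not $i$-guided, $b_i=1$, and $b_{i-1}=0$.} Let $j\ne\gamma_i$ be the position of the highest jump. Overwrite the rows $\max\{j,\gamma_i\},\dots,N$ with $0$, which they accept. If $j>\gamma_i$, one jump is deleted, so the cost is at most $1$ and the credit drops by $1/2$. If $j<\gamma_i$, one jump is created at $\gamma_i$. It is legal and free by \eqref{eq:pos} and (F2), and the credit rises by $1/2$. Both outcomes agree with \eqref{eq:credit}.

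\emph{Case 3: $\delta_i$ is not $i$-guided and $b_i=b_{i-1}=1$.} Here $\pi_{i-1}(\delta_i)\leqslant\pi_i(\delta_i)$. If the highest jump is legal, we leave it. Otherwise it is not at $\gamma_{i-1}$, by \eqref{eq:guide}, and we push it toward $\gamma_{i-1}$. If it reaches $\gamma_{i-1}$ without having been stopped by the rules of (3), we stop it there. It is then legal, the cost is at most $1$, and the credit drops by $1$ because the column becomes $(i-1)$-guided. Since $\gamma_{i-1}\in[N]$, rows $0$ and $N$ are never overwritten. If the push ends by deleting two jumps, we repeat the procedure with the new highest jump. Each push is paid for by a drop in credit.

\emph{Case 4: $b_i=0$ and $b_{i-1}=1$.} Row $N$ accepts $1$ by \eqref{eq:top}. We write ones downward from row $N$, and after each row we test the following stopping rules in order.
\begin{itemize}
\item The next row carries $1$. One jump has been deleted, so the cost is at most $1$ and the credit drops by at least $1/2$.
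\item The row just written is $\gamma_{i-1}$. One legal jump has been created, at a cost of at most $1$. The column becomes $(i-1)$-guided, so the credit drops by $1/2$.
\item The next row does not accept $1$. One legal jump has been created for free by (F2), and the credit rises by $1/2$.
\end{itemize}
All three outcomes agree with \eqref{eq:credit}. After the first one, we treat the highest jump as in Case~3.

(5) \emph{The other jumps.} Every remaining illegal jump is an original jump of $\delta_i$. It lies at an end of a maximal run of ones that contains neither row $0$ nor row $N$. We push it into this run. The run either shrinks or disappears, and the number of illegal jumps decreases. The run containing row $N$, if there is one, is not affected. So by (3) the cost is covered by the drop in credit. When no illegal jump is left, we have a column $\delta_{i-1}$ satisfying (A), (B) and \eqref{eq:credit}.
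\end{proof}

\vskip5mm
\begin{center}
\textsc{Step II}
\end{center}
\vskip5mm

We now assemble thin layers into a layer with arbitrary admissible boundary values, and then stack these layers.

\begin{lemma}\label{le:layer}
Let $P$ be admissible on $G$, and let $\beta\colon\Gamma\to[0,1]$ be such that $P-\beta$ is admissible on $\Gamma$. Then there is an admissible function $P'$ on $G$ that equals $P-\beta$ on $\Gamma$ and satisfies
\[
 0\leqslant P-P'\leqslant1\qquad\text{and}\qquad\|P'\|+\|P-P'\|\leqslant\|P\|+\var\beta.
\]
\end{lemma}

\begin{proof}
For $\tau\in[0,1]$ put $\beta_\tau=\min\{\beta,\tau\}$. The function $P-\beta_\tau=\max\{P-\beta,P-\tau\}$ is admissible on $\Gamma$. Consider all pairs $(\tau,P')$ such that $P'$ is admissible on $G$, equals $P-\beta_\tau$ on $\Gamma$, and satisfies
\[
 0\leqslant P-P'\leqslant\tau,\qquad\|P'\|+\|P-P'\|\leqslant\|P\|+\var\beta_\tau.
\]
They form a compact set that contains $(0,P)$. Choose a pair with maximal $\tau$, and suppose that $\tau<1$.

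Let $\xi$ be the indicator of the set where $\beta>\tau$. For small $\varepsilon>0$ we have $\beta_{\tau+\varepsilon}=\beta_\tau+\varepsilon\xi$. Since $\beta_\tau$ and $\xi$ are both increasing functions of $\beta$, we also have $\var\beta_{\tau+\varepsilon}=\var\beta_\tau+\varepsilon\var\xi$. Apply Lemma~\ref{le:thin} to $P'$ and $\xi$, and put $P''=P'-\varepsilon\delta$. Then
\begin{align*}
 \|P''\|+\|P-P''\|&\leqslant\|P''\|+\varepsilon\|\delta\|+\|P-P'\|\\
 &\leqslant\|P'\|+\varepsilon\var\xi+\|P-P'\|\leqslant\|P\|+\var\beta_{\tau+\varepsilon}.
\end{align*}
So $(\tau+\varepsilon,P'')$ is one of our pairs, which contradicts maximality. Hence $\tau=1$.
\end{proof}

\begin{proposition}\label{pr:ext}
Any three measure-inducing bivariate quasi-copulas $C_1(y,z)$, $C_2(x,z)$, $C_3(x,y)$ have a measure-inducing extension $Q$ with
\[
 \|Q\|\leqslant\|C_1\|+\|C_2\|+\|C_3\|.
\]
\end{proposition}

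\begin{proof}
Denote the right-hand side by $K$ and fix $N$. For $k=0,\dots,N$ define an admissible function $B_k$ on $\Gamma$ by
\[
 B_k(i,N)=NC_2\left(\tfrac iN,\tfrac kN\right),\qquad B_k(N,j)=NC_1\left(\tfrac jN,\tfrac kN\right).
\]
Both formulas give $B_k(N,N)=k$, and $0\leqslant B_k-B_{k-1}\leqslant1$. Up to sign, the increments of $B_k-B_{k-1}$ along $\Gamma$ are $N$ times the $C_2$-volumes and $C_1$-volumes of grid squares. Therefore
\[
 \sum_{k=1}^N\var(B_k-B_{k-1})\leqslant N(\|C_1\|+\|C_2\|).
\]
The function $P_N(i,j)=NC_3(i/N,j/N)$ is admissible on $G$, equals $B_N$ on $\Gamma$, and has $\|P_N\|\leqslant N\|C_3\|$. For $k=N,\dots,1$ we obtain $P_{k-1}$ from $P_k$ by Lemma~\ref{le:layer}, with $\beta=B_k-B_{k-1}$. Then $P_k=B_k$ on $\Gamma$ for all $k$. In particular $P_0$ vanishes on $\Gamma$, so $P_0=0$ by admissibility. The inequalities of the lemma telescope to
\[
 \sum_{k=1}^N\|P_k-P_{k-1}\|\leqslant\|P_N\|+\sum_{k=1}^N\var(B_k-B_{k-1})\leqslant NK.
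\]

Put $Q_N(i/N,j/N,k/N)=P_k(i,j)/N$ and interpolate trilinearly. Since each $P_k$ is admissible and $0\leqslant P_k-P_{k-1}\leqslant1$, the function $Q_N$ is a quasi-copula. Its margins agree with $C_1,C_2,C_3$ at the grid points. It spreads the mass $\Delta(P_k-P_{k-1})(i,j)/N$ uniformly over the corresponding cell, so $\|Q_N\|\leqslant K$.

By the Arzel\`a--Ascoli theorem, a subsequence of $(Q_N)$ converges uniformly to a quasi-copula $Q$, and $Q$ has the prescribed margins. Along a further subsequence, the positive and the negative parts of the measures of $Q_N$ converge weakly to measures $\nu_1$ and $\nu_2$ with $(\nu_1+\nu_2)(\II^3)\leqslant K$. Then $Q(\mathbf x)=(\nu_1-\nu_2)([\mathbf 0,\mathbf x])$ whenever the boundary of $[\mathbf 0,\mathbf x]$ relative to $\II^3$ is $(\nu_1+\nu_2)$-null. Every point of $\II^3$ is a decreasing limit of such points $\mathbf x$, so the equality holds everywhere. Thus $Q\in\BB_3$ and $\|Q\|\leqslant K$.
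\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}\leavevmode
\begin{enumerate}[(a)]
\item Let $n\geqslant2$. Every family satisfying Conditions \textbf{MB} has a measure-inducing extension if and only if $n\leqslant3$. For $n\geqslant4$ there are counterexamples in which every margin has arbitrarily small negative mass.
\item For $n=3$ the extension can be chosen with $\|Q\|\leqslant\|C_1\|+\|C_2\|+\|C_3\|$. In particular, any three bivariate copulas are the margins of a quasi-copula that induces a signed measure of total variation at most $3$, that is, of negative mass at most $1$. These constants cannot be lowered, even if all signed measures with the given margins are allowed.
\item Let $p\geqslant1$ and let $\mathbf x,\mathbf y,\mathbf z$ range over $\II^p$. Every triple of copulas $C_1(\mathbf y,\mathbf z)$, $C_2(\mathbf x,\mathbf z)$, $C_3(\mathbf x,\mathbf y)$ that agree on their common $p$-variate margins consists of margins of one measure-inducing $3p$-quasi-copula if and only if $p=1$.
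\end{enumerate}
\end{theorem}

\begin{proof}
For $n=2$ every copula is an extension, so \emph{(a)} follows from Propositions~\ref{pr:four} and~\ref{pr:ext}. Assertion \emph{(b)} combines Propositions~\ref{pr:three} and~\ref{pr:ext}, and it contains the case $p=1$ of \emph{(c)}. The case $p=2$ is Example~\ref{ex:six}. For $p>2$ we append $p-2$ independent uniform coordinates to each of the three vectors of that example. Setting the new variables to $1$ in a measure-inducing solution would give a measure-inducing solution for $p=2$, which does not exist.
\end{proof}

Two neighboring questions are not decided here. The first is whether a measure-inducing extension always exists for $n\geqslant4$ when all $n$ of the $(n-1)$-variate margins are true copulas. The second concerns the local patches of \cite[Proposition~5]{KKMO} in dimension three, where data of finite variation are given on all six faces of a box. Our guide uses the fact that the lower faces are zero, so Lemma~\ref{le:thin} does not cover that setting. For $n\geqslant4$ the local patch problem contains the marginal one, so by Proposition~\ref{pr:four} it need not have a solution of finite variation.

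\end{document}
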